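# Markov blanket discovery under correlated under-reporting: A one-sided pinning solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A respondent who conceals one stigmatised behaviour is likely to conceal others. We study feature selection for a binary target when $d$ binary features are under-reported through unknown mechanisms that may depend on one another in any way. We assume that the mechanisms are independent of the true data, that conditional sensitivities are bounded below, and that no feature is nearly determined by the other variables. We make three contributions. (1) We characterise what can be identified, and show that redundancy cannot be, even with known prevalences. (2) We give an algorithm that recovers a Markov blanket of size $k$ exactly, under a margin condition. For fixed margin and regularity constants, it uses $e^{O(k)}\log d$ examples and time nearly linear in the size of the data. Logistic and other monotone single-index models with effects bounded below always have a margin, and $e^{O(k^4)}\log d$ examples suffice for them. (3) We show that $e^{\Omega(k)}\log d$ examples are necessary at fixed margin, and that the problem becomes as hard as sparse noisy parity if the mechanisms may depend on the true features. The main tool is a pinning lemma in which variables are pinned only to the value one.

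*Keywords:* Under-reporting, Misclassification bias, Markov blanket, Feature selection, Pinning lemma

## 1. Introduction

A variable is *under-reported* (UR) when a "yes" can be trusted but a "no" cannot. Smoking and drinking during pregnancy are standard examples. An epidemiologist who records many such answers wants to know which behaviours matter for an outcome, such as low birth weight, once the others are accounted for. This set is the *Markov blanket* of the outcome.

Sechidis, Sperrin, Petherick, Luján and Brown [21] treated under-reporting as a missing data problem. They derived corrected tests, mutual information estimators and feature rankings. Their corrections require the true prevalences, and their treatment of several features requires independent misreporting mechanisms. They left open how to handle correlated mechanisms, and how to move from rankings to Markov blankets.

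Correlation changes the problem substantially. Suppose that the features are independent, that only smoking matters, and that some respondents are more candid than others. An admission on any other question is then evidence of candour, which makes a denial of smoking more credible. The true blanket has one member, but the blanket among the reported variables contains *every* feature. Undoing this distortion would require the joint distribution of $d$ hidden mechanisms.

We show that the true blanket can be found efficiently without undoing it. Our setting has binary variables, non-degenerate features, and mechanisms that are independent of the true data and have conditional sensitivities bounded below (Assumptions A and B). The contributions are as follows.

- Testing and estimation: **Section 3** characterises the identifiable quantities. It follows that the redundancy estimator sought in [21] does not exist for general correlated mechanisms. We also define a margin $\tau$ for the tests that remain valid, and bound it below for monotone single-index models.
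- Discovery: **Section 4** contains the main result, Theorem 4. A deterministic algorithm recovers a blanket of size at most $k$ and margin $\tau$ from $N=e^{O(k/\tau^3)}\log d$ examples, in $O(k\tau^{-4}dN\log d)$ operations. Its only information about the mechanisms is a lower bound on the conditional sensitivities.
- Limits: **Section 5** shows that the form $e^{\Theta(k)}\log d$ is optimal at fixed margin. It also shows that allowing the mechanisms to depend on the true features makes the problem as hard as sparse noisy parity.

The work is theoretical, and the constants have not been optimised.

## 2. Background material

We know of no earlier exact recovery guarantee for unknown, correlated under-reporting whose running time is a fixed power of $d$. Section 2.1 gives the model, and Sections 2.2–2.4 review the closest work.

### 2.1. Under-reporting with correlated mechanisms

Let $X\in\{0,1\}^d$ be the true features, with $d\ge2$, let $Y\in\{0,1\}$ be the target, and let $M\in\{0,1\}^d$ be the mechanisms. We observe $N$ independent copies of $(\widetilde X,Y)$, where

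$$\widetilde X_j=X_jM_j .$$

Neither $X$ nor $M$ is observed. For $S\subseteq[d]$, the event $X_S=1$ means that $X_j=1$ for all $j\in S$. We abbreviate $S\cup\{j\}$ to $S+j$.

**Assumption A** *(Mechanisms).* $M$ is independent of $(X,Y)$, and $p(M_j=1\mid M_S=1)\ge s>0$ for all $S$ and $j$.

In the missingness graph [15,21], this permits any arcs and any latent parents among the mechanisms. For example, each respondent may have a private vector of sensitivities, drawn from an arbitrary distribution on $[s,1]^d$. Correctly reported features are the case $M_j\equiv1$.

**Assumption B** *(Non-degeneracy).* $p(x,y)>0$ for all $x,y$, and $\delta\le p(X_j=1\mid x_{-j},y)\le1-\delta$ for all $j,x,y$, where $\delta>0$.

Throughout, we write

$$\rho=s\delta,\qquad \beta=2\ln(1/\delta),\qquad \pi=\min_y p(y),\qquad \ell(x)=\ln\frac{p(x,Y=1)}{p(x,Y=0)} .$$

The Markov blanket $B$ is the set of coordinates on which $\ell$ depends. The change in $\ell$ caused by flipping $x_j$ is the conditional log odds ratio of $X_j$ and $Y$. By Assumption B, its magnitude is at most $\beta$.

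### 2.2. Background on Markov blanket discovery

Grow–shrink algorithms [14,22] add features that are associated with the target given the current set, and then prune. They are correct under the composition property [17]. For Ising models, Bresler [3] bounded the length of the growing phase by noting that every step gains information about the target. That argument averages over all values of the conditioning variables.

The closest work is that of Dai et al. [7] on dropouts in gene expression data. They showed that conditional independence can be tested after deleting the examples with a zero in the conditioning set, and they also considered more general dropout graphs. Our tests are of this kind. Their guarantees are asymptotic, assume faithfulness, and rely on general structure searches such as PC. We provide an efficient search with a finite-sample guarantee.

Bresler, Koehler and Moitra [4] condition greedily on all-ones events to learn ferromagnetic models. We allow effects and dependencies of both signs.

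### 2.3. Background on learning from corrupted features

Corrected sparse regression uses known or estimable moments of the noise [13]. The matrix uncertainty selector avoids these, at the price of an error that grows with the noise level [20]. Efficient methods exist for Ising models with independent failures at known or observable rates [8], and for logistic regression and halfspaces with independent, visible erasures [10,19]. Adams et al. [1] give identification conditions for a single UR exposure. In our setting the corruption is hidden, of constant rate, and dependent across features in an unknown way.

### 2.4. Background on pinning and reweighting

The pinning lemma [16,18] states that conditioning on a few random variables makes most remaining correlations small, *on average over the values revealed*. It gives no control on the all-ones outcome, which may have exponentially small probability. The negative-fields localisation of Chen and Eldan [5] pins variables to one, but compensates with an external field, which we cannot apply to the hidden features.

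We borrow two ideas. One is to reweight a distribution by a high power of a statistic in order to concentrate that statistic, as in Barak, Kothari and Steurer [2]. The other is multiplicative reweighting of candidates, as in Littlestone [12] and Clarkson [6].

## 3. Testing and estimation under correlated under-reporting

### 3.1. What the reported data determine

Define

$$g(S)=\ln\frac{p(X_S=1,Y=1)}{p(X_S=1,Y=0)},\qquad \Delta_j(S)=g(S+j)-g(S)=\ln\frac{p(X_j=1\mid X_S=1,Y=1)}{p(X_j=1\mid X_S=1,Y=0)} .$$

**Lemma 1** *(Conditioning on reported ones). Under Assumptions A and B:*

*(a) $g$ is unchanged when $X$ is replaced by $\widetilde X$;*

*(b) $p(\widetilde X_j=1\mid\widetilde X_S=1,y)\ge\rho$ for all $j,S,y$;*

*(c) if $S,S'\supseteq T$, then $|g(S)-g(S')|\le\beta|B\setminus T|$.*

*Proof.* Parts (a) and (b) follow from the factorisation

$$p(\widetilde X_S=1,y)=p(X_S=1,y)\,p(M_S=1).\tag{1}$$

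For (c), note that $e^{g(S)}=E[e^{\ell(X)}\mid X_S=1,Y=0]$. So $g(S)$ lies between the extreme values of $\ell$ on $\{x_T=1\}$, which differ by at most $\beta|B\setminus T|$. □

Part (a) extends eq. (5) of [21] from single features to sets. The next theorem shows that a quantity is identifiable under all such mechanisms only if it is a function of $g$.

**Theorem 1** *(Observational equivalence). Let $p$ and $p'$ be distributions of $(X,Y)$ satisfying Assumption B. They produce the same distribution of $(\widetilde X,Y)$, under some pair of mechanisms satisfying Assumption A for some $s>0$, if and only if $g=g'$.*

Appendix A.1 proves this theorem and its corollary.

**Corollary 1** *(Redundancy is not identifiable). For every $\eta>0$ there are two models satisfying Assumptions A and B, with the same reported distribution, prevalences and sensitivities, such that $I(X_1;X_2)=0$ in one and $I(X_1;X_2)>\ln2-\eta$ in the other.*

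So even the prior knowledge used in [21] cannot correct the redundancy terms. We will work with $g$ directly.

### 3.2. The margin of the remaining tests

By Lemma 1(c), every $\Delta_j(S)$ vanishes once $S\supseteq B$. We need a quantitative converse, which plays the role of the composition property.

**Definition 1** *(Margin).* A distribution has margin $\tau\in(0,1]$ if, for all $S$,

$$\sum_{j\in B\setminus S}|\Delta_j(S)|\ge\tau\,|B\setminus S| .\tag{2}$$

This condition does not involve the mechanisms. It allows individual blanket members to show no association, and irrelevant features to show much stronger associations than relevant ones.

Let $\chi$ be the chromatic number of the subgraph induced by $B$ in the Markov network of $(X,Y)$. We always have $\chi\le|B|$, and $\chi=1$ when $Y$ lies in no triangle.

**Theorem 2** *(Single-index models have a margin). Suppose that Assumption B holds, that $B\neq\emptyset$, and that*

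$$\ell(x)=\phi\Big(\sum_{j\in B}\theta_jx_j\Big),\qquad |\theta_j|\ge\alpha>0,\qquad \phi(u)-\phi(v)\ge u-v\ \text{ for }u\ge v .\tag{3}$$

*Then the distribution has margin $\tau=\delta\alpha^2/(2\beta\chi)$. Moreover, if $B\setminus S=\{j\}$, then $\Delta_j(S)$ has the sign of $\theta_j$.*

The proof is in Appendix A.2. Condition (3) covers logistic, probit, additive-risk, log-linear-risk and noisy-OR models.

## 4. Discovering Markov blankets under correlated under-reporting

Given a margin, one can test every set of size at most $k$, at a cost of order $d^{k+1}$ tests. The difficulty is to search quickly while keeping $S$ small, since each added feature discards a fraction of the data.

### 4.1. Why the greedy search fails

The natural search repeatedly adds the feature with the largest $|\Delta_j(S)|$. However, $g$ can move up and down indefinitely.

To see this, let $Y$ be a fair bit, and let $X_1,\dots,X_k$ agree with it independently with probability $0.6$, where $k$ is odd. Let a hidden bit $V$ agree with their majority with probability $0.9$. The remaining features are decoys. Half are noisy copies of $V$ and half are noisy copies of $1-V$, each independently correct with probability $0.9$. This logistic model satisfies Assumption B with $\delta$ independent of $d$.

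Call a set of decoys balanced if it contains equally many of each type. Conditioning on a balanced set being all ones leaves the distribution of $(X_B,V,Y)$ unchanged. As $k\to\infty$, the scores $|\Delta_j(S)|$ have the following limits, to two decimals.

| Current set | Blanket member | Decoy |
|---|---|---|
| Balanced | 0.41 | 1.52 |
| One excess decoy | 0.41 | 1.52 (other type), 0.58 (same type) |

For a large fixed $k$, the search therefore alternates through all $d-k$ decoys before it selects a blanket member. By then, the conditioning event has probability $e^{-\Omega(d)}$.

### 4.2. Pinning to ones

We look instead for a small set after which *most* features, under a given weighting, are almost unrelated to the target. For any distribution $q$ of $(Z,Y)\in\{0,1\}^d\times\{0,1\}$, put

$$\mu_y(S)=q(Z_S=1,Y=y),\qquad q_y(j\mid S)=\frac{\mu_y(S+j)}{\mu_y(S)},\qquad g_q(S)=\ln\frac{\mu_1(S)}{\mu_0(S)},$$

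and let $G_j(S)=|q_1(j\mid S)-q_0(j\mid S)|$.

**Theorem 3** *(One-sided pinning). Let $R\ge1$, let $\epsilon,r\in(0,1]$, and put $K=5R\epsilon^{-3}\ln(e/r)$. Fix $T\subseteq[d]$, and call $S$ admissible if $S\supseteq T$ and $|S\setminus T|\le K$. Suppose that, for all admissible $S,S'$ and all $j,y$,*

$$\mu_y(S)>0,\qquad q_y(j\mid S)\ge r,\qquad |g_q(S)-g_q(S')|\le R .$$

*Then, for every probability vector $w$ on $[d]$, some admissible $S$ satisfies*

$$\sum_j w_jG_j(S)\le5\epsilon .\tag{4}$$

*If $q$ is the empirical distribution of $N$ examples, such a set can be found deterministically in $O(KdN)$ arithmetic operations.*

Appendix A.3 gives the procedure and the proof. The procedure first pins features that raise $g_q$, until no large positive association remains. If many negative associations remain, then the weighted count $A=\sum_jw_jZ_j$ has a noticeably larger mean in class 0 than in class 1. Further pins can then raise a very low quantile of $A$ by $\epsilon$. Unlike $g_q$, this level never moves back, so there are at most $1/\epsilon$ cycles.

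### 4.3. The discovery algorithm

If $S$ misses part of the blanket, (2) forces the missing members to show an association on average. By (4), most features show almost none. Repeated reweighting therefore concentrates attention on the missing members.

**Algorithm 1** *(Pin and vote).* The inputs are the sample and the bounds $k,\tau,\delta,s$. Let $q$ be the empirical distribution of $(\widetilde X,Y)$. Set $\epsilon=\rho\tau/100$, $n=\lceil\epsilon^{-1}\ln d\rceil$, $T=\emptyset$ and $b=k$.

1. While $b\ge1$, run the following phase.
   - Set $v_j=1$ for all $j$.
   - For $t=1,\dots,n$: obtain $S_t$ from Theorem 3, using $T$, $\epsilon$, $R=2\beta b$, $r=\rho/2$ and $w\propto v$. Then multiply each $v_j$ by $1+G_j(S_t)$.
   - Replace $T$ by the set of features that belong to more than half of $S_1,\dots,S_n$. Replace $b$ by $\lfloor b/2\rfloor$.
2. Output the features $j\in T$ with $|g_q(T)-g_q(T\setminus\{j\})|>\tau/2$.

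The algorithm aborts if it meets an empty count, or if a pinning call exceeds its step bound.

**Theorem 4** *(Markov blanket discovery). Suppose that Assumptions A and B hold, that $|B|\le k$ with $k\ge1$, and that the distribution has margin $\tau$. There is a constant $C=C(\delta,s)$ such that, if $\zeta\in(0,1)$ and*

$$N\ge\pi^{-1}\exp(Ck/\tau^3)\,\ln(d/\zeta),\tag{5}$$

*then Algorithm 1 outputs exactly $B$ with probability at least $1-\zeta$. It uses at most $Ck\tau^{-4}dN\ln d$ arithmetic operations.*

The proof is in Appendix A.4. Combining it with Theorem 2 gives a statement with no margin hypothesis.

**Corollary 2** *(Single-index targets). Under Assumptions A and B and model (3), with $|B|\le k$, the blanket and the signs of its coefficients can be recovered with probability at least $1-\zeta$ from*

$$N=\pi^{-1}\exp\big(O(k\chi^3)\big)\ln(d/\zeta)$$

*examples, in $O(k\chi^4dN\ln d)$ operations. The constants depend only on $\alpha,\delta,s$. The algorithm needs these three bounds, $k$, and an upper bound on $\chi$, but does not need $\phi$.*

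The signs are those of the differences in Step 2. The exponent is $O(k)$ when $\chi$ is bounded, as in trees, grids and planar networks. It is $O(k^4)$ with no restriction on the network.

## 5. Limits of discovery under correlated under-reporting

### 5.1. The number of examples

**Theorem 5** *(Sample size lower bound). Let $k\ge2$, $d\ge k+15$ and $\alpha\in(0,1]$. There is a family of logistic models and mechanisms with $|B|=k$, non-zero coefficients in $\{\alpha,2\alpha\}$, $\pi\ge2/5$ and margin $\alpha/256$, which satisfy Assumptions A and B with $s=1/22$ and $\delta=1/73$. Any procedure that finds $B$ with probability at least $1/2$ on every member needs*

$$N\ge\tfrac1{64}\,e^{(k-1)/32}\ln(d-k+1).$$

The proof is in Appendix A.5. For fixed $\alpha$, this matches Theorem 4 up to the constant in the exponent.

The exponential cost is caused by the misreporting. When $\alpha=1/k$, the coefficients have bounded $\ell_1$ norm, so $\mathrm{poly}(k)\log d$ correctly reported examples would suffice [9]. The lower bound is unchanged.

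### 5.2. Mechanisms that depend on the features

Assumption A excludes arcs from the true features to the mechanisms. One might hope to require only that misreporting is non-differential, meaning that $M$ is independent of $Y$ given $X$.

In *sparse noisy parity*, one observes a uniform $U\in\{0,1\}^d$ together with a label. The label is one with probability $3/4$ if $U_B$ has an even number of zeros, and with probability $1/4$ otherwise. The task is to find the $k$-element set $B$. The best known algorithms take time $d^{\Theta(k)}$; see [23].

**Theorem 6** *(Hardness for feature-dependent mechanisms). For each $k\ge1$ there are $\delta_k,s_k>0$ with the following property. Each sparse noisy parity example can be converted, in $O(d)$ time and without knowing $B$, into a reported example from a model in which:*

*(a) the target is logistic, with blanket $B$, non-zero coefficients $\ln9$ and $\pi\ge1/4$;*

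*(b) Assumption B holds with $\delta_k$;*

*(c) $M$ is independent of $Y$ given $X$, and $p(M_j=1\mid M_S=1,x)\ge s_k$ for all $j,S,x$.*

The proof is in Appendix A.6. By Theorem 2, these models have a margin depending only on $k$. An extension of Theorem 4 to them would therefore solve sparse noisy parity in time $F(k)\,d\log^2d$, for some function $F$.

## 6. Conclusions and future work

Correlated under-reporting makes redundancy unidentifiable, even with known prevalences. Under Assumptions A and B and a margin condition, the Markov blanket can still be found exactly, in time nearly linear in the size of the data. At fixed margin, the required sample size is $e^{\Theta(k)}\log d$.

We have not determined the best dependence on the margin for fast algorithms. In particular, the exponent $O(k^4)$ for unrestricted logistic models is not matched by our lower bound. Other directions are multi-valued features, and a version of the pinning procedure with constants small enough for cohort studies.

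## Appendix A. Proofs of the theorems

### A.1. Proof of Theorem 1 and Corollary 1

Equal reported distributions give $g=g'$, by Lemma 1(a).

Conversely, suppose that $g=g'$. In the first model, let $M$ have the distribution of $X$ under $p'$. In the second, let $M$ have the distribution of $X$ under $p$. Both mechanisms satisfy Assumption A with $s=\delta$. By (1), the first model gives the event $\{\widetilde X_S=1,Y=y\}$ probability

$$p(y\mid X_S=1)\;p(X_S=1)\;p'(X_S=1).$$

The first factor is determined by $g(S)$, so the second model gives the same value. These probabilities determine the reported distribution by inclusion–exclusion.

For the corollary, take $d=2$ and let $Y$ be an independent fair bit. Let $X_1,X_2$ be fair bits, independent under $p$ and equal with probability $1-\delta$ under $p'$. Then $g=g'=0$, and in the construction above all prevalences and sensitivities equal $1/2$. The mutual information is zero under $p$, and tends to $\ln2$ under $p'$ as $\delta\to0$. □

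### A.2. Proof of Theorem 2

As in Bresler's influence bound [3], we weight the associations by the coefficients. Fix $S$, and put $u=\sum_{j\in B}\theta_jX_j$. For $t\in[0,1]$, define

$$P_t(x)\propto\mathbf 1\{x_S=1\}\,p(x,0)^{1-t}p(x,1)^t=\mathbf 1\{x_S=1\}\,p(x,0)\,e^{t\ell(x)} .$$

Thus $P_0$ and $P_1$ are the distributions of $X$ given $X_S=1$ in the two classes. With $u'$ an independent copy of $u$, condition (3) gives

$$\frac{d}{dt}E_t[u]=\mathrm{Cov}_t(u,\phi(u))=\tfrac12E_t\big[(u-u')(\phi(u)-\phi(u'))\big]\ge\mathrm{Var}_t(u).$$

For $a,b\in(0,1]$ we have $|a-b|\le|\ln a-\ln b|$. Integrating over $t$ therefore yields

$$\sum_{j\in B\setminus S}|\theta_j||\Delta_j(S)|\ \ge\sum_{j\in B\setminus S}\theta_j\big(P_1(X_j=1)-P_0(X_j=1)\big)\ \ge\int_0^1\mathrm{Var}_t(u)\,dt .\tag{A.1}$$

Partition $B\setminus S$ into at most $\chi$ sets of pairwise non-adjacent features, and let $I$ be one of them. A positive distribution satisfies the global Markov property for its Markov network [11]. So, under both $P_0$ and $P_1$, the features in $I$ are independent given all the other features.

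The same then holds under $P_t$. Each conditional log-odds under $P_t$ is a convex combination of those under $P_0$ and $P_1$, so each conditional probability lies in $[\delta,1-\delta]$. The law of total variance gives $\mathrm{Var}_t(u)\ge(\delta/2)\sum_{j\in I}\theta_j^2$. Taking the largest part,

$$\mathrm{Var}_t(u)\ge\frac{\delta\alpha^2}{2\chi}\,|B\setminus S| .$$

Flipping $x_j$ changes $\ell$ by at least $|\theta_j|$, so $|\theta_j|\le\beta$. Now (A.1) gives (2). The stated $\tau$ is at most $\delta\ln(1/\delta)<1$.

If $B\setminus S=\{j\}$, the middle expression in (A.1) is a single positive term, which proves the claim about signs. □

### A.3. Proof of Theorem 3

Put

$$m=\lceil R/\epsilon\rceil,\qquad\gamma=\epsilon r^m,\qquad L=\big\lceil\epsilon^{-1}(R+\ln(1/\gamma))\big\rceil .$$

Then $m\le2R/\epsilon$ and $L\le R\epsilon^{-2}(3+2\ln(1/r))$, so $m+L\le K\epsilon$. Define

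$$A=\sum_jw_jZ_j\in[0,1],\qquad a_y(S)=E_q[A\mid Z_S=1,Y=y]=\sum_jw_j\,q_y(j\mid S).$$

The procedure runs in cycles $i=0,1,\dots$. At the start of cycle $i$, it holds a set $S\supseteq T$ such that

$$(i+1)\epsilon\le1,\qquad |S\setminus T|\le i(m+L),\qquad q(A<i\epsilon\mid Z_S=1,Y=1)\le\gamma .\tag{A.2}$$

This is true for $i=0$ and $S=T$. Since $(i+1)(m+L)\le K$, every set obtained by adding at most $m+L$ features to $S$ is admissible.

*Step 1: climb.* While some $j$ has $g_q(S+j)-g_q(S)>\epsilon$, add it to $S$. There are fewer than $m$ additions, since $m$ of them would raise $g_q$ by more than $R$. At the end, $q_0(j\mid S)\ge e^{-\epsilon}q_1(j\mid S)$ for every $j$, and hence

$$q_1(j\mid S)-q_0(j\mid S)\le\epsilon\quad\text{for all }j.\tag{A.3}$$

Each addition multiplies $\mu_1(S)$ by at least $r$. So the conditional probability in (A.2) is now at most $\gamma r^{-m}=\epsilon$. It follows that

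$$a_1(S)\ge i\epsilon(1-\epsilon)\ge(i-1)\epsilon .\tag{A.4}$$

*Step 2: test.* If $a_0(S)\le(i+2)\epsilon$, return $S$. By (A.3) and (A.4),

$$\sum_jw_jG_j(S)=a_0(S)-a_1(S)+2\sum_jw_j\big(q_1(j\mid S)-q_0(j\mid S)\big)^+\le3\epsilon+2\epsilon ,$$

which is (4).

*Step 3: lift.* Otherwise, $(i+2)\epsilon<a_0(S)\le1$. Define

$$\Gamma(U,l)=\frac{E_q\big[A^l\,\mathbf 1\{Z_U=1,\ Y=1,\ A<(i+1)\epsilon\}\big]}{E_q\big[A^l\,\mathbf 1\{Z_U=1,\ Y=1\}\big]},$$

with $A^0=1$. Expanding $A^L$, the denominator of $\Gamma(S,L)$ equals

$$\sum_{j_1,\dots,j_L}w_{j_1}\cdots w_{j_L}\;\mu_1(S\cup\{j_1,\dots,j_L\}).$$

Every set $U$ in this sum is admissible, so $\mu_1(U)\ge e^{-R}\mu_0(U)\,\mu_1(S)/\mu_0(S)$. The denominator is therefore at least

$$e^{-R}\mu_1(S)\,E_q[A^L\mid Z_S=1,Y=0]\ \ge\ e^{-R}\mu_1(S)\,a_0(S)^L ,$$

by Jensen's inequality. The numerator is at most $\mu_1(S)(a_0(S)-\epsilon)^L$. Hence

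$$\Gamma(S,L)\le e^R(1-\epsilon)^L\le\gamma .$$

For $l\ge1$, the numerator and denominator of $\Gamma(U,l)$ are the $w$-averages over $j$ of the numerators and denominators of $\Gamma(U+j,l-1)$. The denominators that arise are positive, by admissibility. So some $j$ satisfies $\Gamma(U+j,l-1)\le\Gamma(U,l)$.

Starting from $(S,L)$, choose a minimising $j$ a total of $L$ times, with repetitions allowed. The resulting set $S'$ satisfies

$$q\big(A<(i+1)\epsilon\mid Z_{S'}=1,Y=1\big)=\Gamma(S',0)\le\gamma .$$

Thus (A.2) holds for $i+1$ and $S'$, and the next cycle begins.

By the first condition in (A.2), there are at most $1/\epsilon$ cycles. The procedure therefore returns after $O(K)$ scans of the features. For an empirical distribution, the values $A^l$ with $l\le L$ can be tabulated in $O((d+L)N)$ operations. Each scan then costs $O(dN)$. □

### A.4. Proof of Theorem 4

In a phase with parameter $b$, the size bound in Theorem 3 is $K_b=10\beta b\,\epsilon^{-3}\ln(2e/\rho)$. Put $K^*=\lceil4K_k\rceil+1$ and $\xi=\tau/32$.

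*Accuracy of the sample.* By Lemma 1(b), $p(\widetilde X_S=1,y)\ge\pi\rho^{|S|}$. Consider the event that

$$\left|\frac{\mu_y(S)}{p(\widetilde X_S=1,y)}-1\right|\le\xi\quad\text{for all }y\text{ and all }|S|\le K^* .\tag{A.5}$$

By the multiplicative Chernoff bound and a union bound, it fails with probability at most

$$4(d+1)^{K^*}\exp\big(-N\pi\rho^{K^*}\xi^2/3\big).$$

Since $K^*=O(k/\tau^3)$, this is at most $\zeta$ under (5), for a suitable $C(\delta,s)$. The rest of the proof is deterministic given (A.5), so the adaptive choice of sets causes no difficulty.

For $|S|<K^*$, (A.5) and Lemma 1 give

$$q_y(j\mid S)\ge\frac\rho2,\qquad|g_q(S)-g(S)|\le\frac\tau8,\qquad|g_q(S+j)-g_q(S)-\Delta_j(S)|\le\frac\tau4 .\tag{A.6}$$

For positive $a,a'$ we have $|a-a'|\ge\min(a,a')\,|\ln(a/a')|$. Combining this with (2) and (A.6),

$$\sum_{j\in B\setminus S}G_j(S)\ge\frac\rho2\cdot\frac{3\tau}4\,|B\setminus S|\ge36\epsilon\,|B\setminus S| .\tag{A.7}$$

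*One phase.* We prove by induction that, at the start of each phase,

$$|B\setminus T|\le b,\qquad |T|\le2\sum_{b'}K_{b'},$$

where $b'$ ranges over the parameters of the earlier phases. Both statements hold initially.

The parameters of all phases sum to at most $2k$. So every admissible set in the current phase has size at most $4K_k<K^*$. By Lemma 1(c) and (A.6), $g_q$ varies by at most $\beta b+\tau/4\le2\beta b$ over these sets. Theorem 3 therefore applies in every round.

By (4), each round multiplies $\sum_jv_j$ by at most $1+5\epsilon$. Also, $1+x\ge2^x$ on $[0,1]$. At the end of the phase, every $j$ thus satisfies

$$2^{\sum_tG_j(S_t)}\le v_j\le d\,e^{5\epsilon n}\le e^{6\epsilon n},$$

so that $\sum_tG_j(S_t)\le9\epsilon n$. Sum this over $j\in B\setminus T$, and use (A.7) and $S_t\supseteq T$, to obtain

$$\sum_{t=1}^n|B\setminus S_t|\le\frac{nb}4 .$$

Let $T'$ be the majority set. Each member of $B\setminus T'$ contributes at least $n/2$ to the left side, so $|B\setminus T'|\le\lfloor b/2\rfloor$. Each member of $T'\setminus T$ contributes more than $n/2$ to $\sum_t|S_t\setminus T|\le nK_b$, so $|T'\setminus T|\le2K_b$. This completes the induction.

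*Pruning.* When $b=0$, we have $T\supseteq B$ and $|T|<K^*$. If $j\in T\setminus B$, then $\Delta_j(T\setminus\{j\})=0$ by Lemma 1(c). If $j\in B$, then $|\Delta_j(T\setminus\{j\})|\ge\tau$ by (2). By (A.6), the threshold $\tau/2$ separates the two cases.

Finally, a phase costs $O(nK_b\,dN)$ operations. Summing over the phases gives $O(k\tau^{-4}dN\ln d)$. □

### A.5. Proof of Theorem 5

We construct models in which the direct effect of one feature is almost exactly cancelled in the reported data. Let $h=k-1$ and $J=\{1,\dots,h\}$. There is one model for each $j\notin J$, and its blanket is $J+j$.

*The true distribution.* Put $\omega_0=e^\alpha/(1+e^\alpha)$ and $\omega_1=1-\omega_0$. Both lie in $[1/4,3/4]$. Let $\nu_y$ be the product distribution on $\{0,1\}^J$ in which each coordinate is zero with probability $\omega_y$. Writing $z$ for the number of zeros in $x_J$, define

$$p(x,y)=\frac{\nu_y(x_J)}{c\,2^{d-h+1}}\left(\frac{\max\{z,h/8\}}{h\omega_y}\right)^{x_j},\tag{A.8}$$

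where $c$ is the normalising constant. Then

$$\ell(x)=-\alpha h+2\alpha\sum_{i\in J}x_i+\alpha x_j .$$

The last factor in (A.8) lies in $[1/6,4]$. So the conditional odds of any feature lie between $1/72$ and $72$, which gives $\delta=1/73$.

For the same reason, each $P_t$ of Appendix A.2 is pointwise at least $1/24$ times a product distribution whose unpinned coordinates have means in $[1/4,3/4]$. Since $\mathrm{Var}(u)=\min_aE(u-a)^2$,

$$\mathrm{Var}_t(u)\ge\frac1{24}\cdot\frac3{16}\,\alpha^2|B\setminus S| .$$

As $|\theta_i|\le2\alpha$, inequality (A.1) gives margin $\alpha/256$.

*An auxiliary distribution.* Define $p^*$ by (A.8), with $c=1$ and with $z$ in place of the maximum. It is the probability distribution generated as follows:

1. Draw $Y$ and the features outside $J$ as independent fair bits.
2. Draw $X_J$ from $\nu_Y$.
3. If $X_j=1$, set one uniformly chosen coordinate of $X_J$ to zero.

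Indeed, the last operation turns $\nu_y(x_J)$ into $\nu_y(x_J)\,z/(h\omega_y)$.

Hoeffding's inequality gives $\nu_y(z<h/8)\le e^{-h/32}$. Therefore

$$0\le c-1=\frac14\sum_y\frac{E_{\nu_y}(h/8-z)^+}{h\omega_y}\le\frac14e^{-h/32}.$$

Since $p\ge p^*/c$, we obtain $\pi\ge2/5$ and

$$\mathrm{TV}(p,p^*)\le\tfrac14e^{-h/32}.\tag{A.9}$$

*The mechanisms.* Draw $\Lambda\sim\mathrm{Poisson}(h)$, and throw $\Lambda$ balls independently and uniformly into $J$. For $i\in J$, set $M_i=0$ exactly when $i$ is hit. These $M_i$ are independent, with mean $1/e$. Given the throws, let $M_j=1$ with probability

$$\min\Big\{1,\ \frac18\Big(1+\frac h{\Lambda+1}\Big)\Big\}.$$

All remaining mechanisms are independent, with mean $1/4$.

The displayed probability is always at least $1/8$. For $i\in J\setminus S$ and $j\in S$, it follows that

$$p(M_i=1\mid M_S=1)\ge p(M_i=M_j=1\mid M_{S\setminus\{j\}}=1)\ge\frac1{8e}>\frac1{22}.$$

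In all other cases the conditional sensitivity is at least $1/8$. So Assumption A holds.

*The cancellation.* Apply these mechanisms to $p^*$. Then $\widetilde X_J$ arises from a draw of $\nu_Y$ by zeroing $W=\Lambda+X_j$ independently chosen coordinates. Hence $(\widetilde X_J,Y)$ is independent of $\widetilde X_j$ given $W$.

Write $\lambda_l=\Pr(\Lambda=l)$, so that $\lambda_l/\lambda_{l-1}=h/l$. For every integer $l\ge h/7$,

$$p^*(\widetilde X_j=1\mid W=l)=\frac{\lambda_{l-1}}{\lambda_{l-1}+\lambda_l}\cdot\frac{1+h/l}8=\frac18 .$$

The Chernoff bound gives $p^*(W<h/7)\le\Pr(\Lambda<h/7)\le e^{-h/3}$. Together with (A.9), this shows that every function $\psi$ with $|\psi|\le1$ satisfies

$$\Big|E_p\big[(\widetilde X_j-\tfrac18)\,\psi(\widetilde X_J,Y)\big]\Big|\le e^{-h/3}+\tfrac12e^{-h/32}\le2e^{-h/32}.$$

Let $f=p(\widetilde X_j=1\mid\widetilde X_J,Y)$. Taking $\psi=\mathrm{sign}(f-1/8)$ gives $E_p|f-1/8|\le2e^{-h/32}$.

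*The testing bound.* Let $Q_j$ be the reported distribution in model $j$. The distribution of $(\widetilde X_J,Y)$ does not depend on $j$. Let $\bar Q$ combine this distribution with independent $\mathrm{Bernoulli}(1/8)$ reports outside $J$.

Under $Q_j$, the reports outside $J+j$ are also $\mathrm{Bernoulli}(1/8)$, independently of everything else. Bounding the Kullback–Leibler divergence by the chi-squared divergence,

$$\mathrm{KL}(Q_j\|\bar Q)\le\tfrac{64}7E_p\big(f-\tfrac18\big)^2\le8\,E_p\big|f-\tfrac18\big|\le16e^{-h/32}.$$

By Fano's inequality, success probability $1/2$ on all $d-h$ models requires

$$16Ne^{-h/32}+\ln2\ge\tfrac12\ln(d-h).$$

Since $d-h\ge16$, we have $\ln2\le\frac14\ln(d-h)$, and the bound follows. □

### A.6. Proof of Theorem 6

Given a parity example, keep its label, and form $\widetilde X$ by setting each coordinate of $U$ to zero independently with probability $1/2$. The coordinates of $\widetilde X$ are independent with mean $1/4$, and $\Pr(U_j=1\mid\widetilde X_j=0)=1/3$. Let $z(\cdot)$ count the zeros in $B$. The conditional probability that the label is one is

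$$f(\widetilde x_B)=\tfrac12+\tfrac14\big(-\tfrac13\big)^{z(\widetilde x)} .$$

We construct a model with this reported distribution. Let $\sigma(x_B)=3/(3+9^{z(x)})$, which is logistic with coefficients $\ln9$. Then $\sigma(1)=f(1)=3/4$, and for $\widetilde x_B\ne1$,

$$\sigma(\widetilde x_B)\le\tfrac14<f(\widetilde x_B)<\tfrac34=\sigma(1).$$

So, for each $\widetilde x_B$, there is a distribution $\kappa(\cdot\mid\widetilde x_B)$ with full support on $\{x_B:x_B\ge\widetilde x_B\}$ under which $\sigma$ has mean $f(\widetilde x_B)$. Fix one such choice for each $k$.

Draw $\widetilde X$ as above, draw $X_B$ from $\kappa(\cdot\mid\widetilde X_B)$, and set $X_j=\widetilde X_j$ outside $B$. Let $Y=1$ with probability $\sigma(X_B)$, and put $M_j=\mathbf 1\{X_j=\widetilde X_j\}$. Then $\widetilde X_j=X_jM_j$, the mechanisms are independent of $Y$ given $X$, and $(\widetilde X,Y)$ has the required distribution. In particular, $\pi\ge1/4$.

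The pair $(X_B,Y)$ has a positive distribution depending only on $k$. The other features are $\mathrm{Bernoulli}(1/4)$, independently of it and of each other. This gives $\delta_k$.

Finally, $p(M_{[d]}=1\mid x)=p(\widetilde X_B=x_B\mid X_B=x_B)$ is positive, and its minimum over $x$ depends only on $k$. This minimum serves as $s_k$. □
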